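# Multi-scenario cuts for structured two-stage stochastic *p*-order conic mixed integer programs: tight bounds on the number of scenarios per cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal and Zhang studied two-stage stochastic $p$-order conic mixed integer programs with a totally unimodular second stage and integral technology matrices. For $p=1$, they showed that cuts involving one scenario each make second-stage integrality redundant. The $n$ first-stage variables must remain integer. Assuming relatively complete recourse, we determine how many scenarios a cut must link to obtain the full convex hull. For this class with $p=1$, the worst case is exactly $2^n-n$, regardless of the number of scenarios and the range of the variables. It is exactly $(2s)^n-n$ when the technology matrices have denominator $s$. For convex continuous recourse and $\nu$ additional continuous first-stage variables, it is exactly $(\nu+1)2^n-n-\nu$.

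For $1<p<\infty$ there is no bound, even if $n=1$ and each scenario has one integer variable and one two-row cone. For every $k$, cuts linking $k$ scenarios can then close an arbitrarily small fraction of the integrality gap. In contrast, for $p=1$, integral technology matrices, a finite first-stage set and recourse values in $[0,1]$, they leave a gap of $O(\sqrt{n/k})$. This rate is tight for large $n$ and $n\le k\le 2^{n/4}$.

**Keywords** Two-stage stochastic conic mixed integer program · Multi-scenario cuts · Convex hull · Helly number · Conic mixed integer rounding

## 1 Introduction

This paper concerns the convex hull of two-stage stochastic $p$-order conic mixed integer programs (TSS-CMIPs), introduced by Bansal and Zhang [5]. Given a finite set $\Omega$ of scenarios with probabilities $\bar p_\omega$, the problem is

$$z^*:=\min\Big\{cx+\sum_{\omega\in\Omega}\bar p_\omega Q_\omega(x):x\in X\Big\},\qquad X:=\{x\in\mathbb Z^n:Ax\ge b\},\tag{1}$$

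where

$$Q_\omega(x):=\min\Big\{g_\omega y_\omega+\sum_{j\in J}\hat g^j_\omega d^j_\omega:(y_\omega,d_\omega)\in\mathcal Y_\omega(x)\Big\}.$$

The set $\mathcal Y_\omega(x)$ consists of the vectors $w_\omega=(y_\omega,d_\omega)$ for which $y_\omega=(y^j_\omega)_{j\in J}$ is integral and

$$W_\omega y_\omega\ge r_\omega-T_\omega x,\qquad \|E^j_\omega y^j_\omega+F^j_\omega x-h^j_\omega\|_p\le d^j_\omega,\quad j\in J.\tag{2}$$

The data are real. Dimensions may depend on $\omega$, and either type of constraint in (2) may be absent. The assumptions of [5] are:

- (A1) the technology matrices $T_\omega$ and $F^j_\omega$ are integral;
- (A2) $X\ne\emptyset$;
- (A3) $\mathcal Y_\omega(x)\neq\emptyset$ for all $x\in X$ and $\omega\in\Omega$.

We assume (A2) and (A3) throughout, and mention (A1) where it is needed. We call the problem *structured* if, for each $\omega$, stacking $W_\omega$ on $E_\omega:=\operatorname{diag}(E^j_\omega)_{j\in J}$ gives a totally unimodular (TU) matrix. Cases (b)–(d) of [5] rest on this property. The feasible region of the extensive formulation is

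$$\mathcal P:=\{(x,(w_\omega)_{\omega\in\Omega}):x\in X,\ w_\omega\in\mathcal Y_\omega(x)\text{ for all }\omega\in\Omega\}.$$

For structured problems with $p=1$ and (A1), conic mixed integer rounding (MIR) cuts give a *partial* convex hull of $\mathcal P$ [5]. That is, the integrality of $y$ can be dropped, but that of $x$ is kept. Each of these cuts involves one scenario. We ask how far the approach must be extended to give the whole convex hull.

**Definition 1** A *$k$-scenario cut* is a linear inequality, valid for $\mathcal P$, that involves $x$ and the variables $w_\omega$ of at most $k$ scenarios. Let $\mathcal P^{(k)}$ be the set of points satisfying all such cuts, and let $z^{(k)}$ be the infimum of the objective of the extensive formulation over $\mathcal P^{(k)}$. The *scenario number* $\kappa(\mathcal P)$ is the least $k$ with $\mathcal P^{(k)}=\operatorname{cl\,conv}(\mathcal P)$.

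A closed convex set is an intersection of halfspaces. Hence $\mathcal P^{(k)}$ also satisfies every valid conic cut on $k$ scenarios, and our lower bounds apply to such cuts as well.

### 1.1 Deterministic polyhedral conic mixed integer sets

Consider the set

$$\mathcal S:=\{(x,\rho)\in X\times\mathbb R^m:|g_ix-\beta_i|\le\rho_i,\ i=1,\dots,m\}.\tag{3}$$

Under TU conditions, single-row conic MIR cuts describe its convex hull [1,5]. We show that for arbitrary real data, cuts on at most $2^n-n$ rows describe its closed convex hull. No smaller number works in general (Theorem 2). For one, two, three and four integer variables, the numbers of rows are $1$, $2$, $5$ and $12$.

### 1.2 Structured two-stage stochastic *p*-order conic mixed integer programs

Table 1 lists the worst-case scenario numbers. The upper bounds allow $X$ to be unbounded. They depend neither on $|\Omega|$ nor on the size of the second stage.

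**Table 1** Worst-case scenario numbers under (A2) and (A3)

| Class | Supremum of $\kappa(\mathcal P)$ | Result |
|---|---|---|
| Structured, $p=1$, (A1) | $2^n-n$ | Theorem 3 |
| Structured, $p=1$, $sT_\omega$ and $sF^j_\omega$ integral | $(2s)^n-n$ | Theorem 3 |
| Convex continuous recourse, $x\in\mathbb Z^n\times\mathbb R^\nu$ | $(\nu+1)2^n-n-\nu$ | Corollary 1 |
| Structured, $1<p<\infty$, (A1), $n=1$ | $\infty$ | Theorem 4 |

### 1.3 Gap left by cuts with few scenarios

The difference between $p=1$ and $p>1$ persists under approximation. Consider structured problems with (A1) and finite $X$, whose recourse functions take values in $[0,1]$ up to affine terms. For $p=1$ we prove $z^*-z^{(k)}=O(\sqrt{n/k})$, with no dependence on $|X|$. A matching lower bound holds for large $n$ and $n\le k\le2^{n/4}$ (Theorem 5). For $1<p<\infty$, the worst-case gap does not tend to zero as $k$ grows, even when $n=1$ (Theorem 6).

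### 1.4 Organization of this paper

Section 2 reviews related work, and Sect. 3 proves the general upper bound. Sections 4 and 5 treat deterministic sets and structured TSS-CMIPs. Section 6 states the results on gaps, whose proofs are in the appendices. Section 7 concludes.

## 2 Literature review

### 2.1 Scenario-based cuts and scenario groups

Kim and Mehrotra [18] and Bansal et al. [4] convexify structured linear second stages with cuts added a priori. Bansal and Zhang [5] carry this approach to conic second stages, using the conic MIR cuts of Atamtürk and Narayanan [1].

The sets $\mathcal P^{(k)}$ are block-sparse closures in the sense of Dey et al. [13], who prove tight approximation ratios for single-scenario cuts in packing and covering problems. In the linear case, $z^{(1)}$ is the bound given by dual decomposition [9] and by Lagrangian cuts [10]. Sandıkçı et al. [20] study a hierarchy of bounds from groups of scenarios.

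For finite $X$ and bounded costs, sampling $k$ scenarios gives an error of order $\sqrt{\log|X|/k}$ [19]. Cheng et al. [11] study the sample complexity of integer problems with Lipschitz objectives. Theorem 5 uses neither $|X|$ nor a Lipschitz constant. Its lower bound holds against all $k$-scenario cuts together, whether or not they come from sampling.

### 2.2 Helly numbers and residue classes

We use the following theorem. The case $\nu=0$ is due to Doignon [14], Bell [7] and Scarf [21]. The general case is due to Hoffman [17] and to Averkov and Weismantel [2].

**Proposition 1** *If finitely many convex sets in $\mathbb R^{n+\nu}$ have no common point in $\mathbb Z^n\times\mathbb R^\nu$, then some subfamily of at most $(\nu+1)2^n$ of them has none.*

Baes et al. [3] and Basu et al. [6] obtain optimality certificates of this size for mixed integer convex minimization. Those certificates limit the number of subgradients. However, each subgradient of an expected cost involves every scenario. We are not aware of an earlier determination of the number of scenarios needed per cut. For binary $x$, our upper bound is a dimension count (Remark 1). The content of Theorem 1 is that the same bound holds for general integer variables.

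The idea of recovering convexity on residue classes comes from Cslovjecsek et al. [12] and from Eisenbrand and Rothvoss [15].

## 3 Convex hull from cuts with a bounded number of scenarios

This section uses a more general model. Let $N:=n+\nu$, $M:=\mathbb Z^n\times\mathbb R^\nu$ and $H:=(\nu+1)2^n$. Let $X\neq\emptyset$ be the intersection of $M$ with a convex set. The sets $\mathcal Y_\omega(x)$, $x\in X$, are arbitrary nonempty subsets of a Euclidean space. For a positive integer $s$, we split $M$ into $s^n$ *classes* according to the residues of the integer coordinates modulo $s$.

**Definition 2** Scenario $\omega$ is *$s$-convex* if
$$\sum_i\alpha_i\mathcal Y_\omega(x^i)\subseteq\operatorname{conv}\mathcal Y_\omega(x)$$
whenever $x=\sum_i\alpha_ix^i$ is a convex combination in which $x$ and all $x^i$ belong to $X$ and to the same class.

Suppose that some convex set in $(x,w_\omega)$ space has the slice $\operatorname{conv}\mathcal Y_\omega(x)$ at each $x\in X$. Then the scenario is $1$-convex. This covers convex continuous recourse, by which we mean second-stage constraints that are jointly convex in $(x,w_\omega)$. It also covers every scenario that satisfies the hypothesis of [5, Theorem 5].

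We use a notion that goes back to Hoffman [17]. Call a finite nonempty set $U\subseteq M$ *critical* if no point of $M$ lies in $\operatorname{conv}(U\setminus\{t\})$ for all $t\in U$.

**Lemma 1** *A critical set satisfies $|U|\le H-N+\dim U$.*

**Proof** The sets $\operatorname{conv}(U\setminus\{t\})$, $t\in U$, have no common point in $M$. If the set indexed by $t$ is omitted, the others share $t$. Hence $|U|\le H$ by Proposition 1.

If $u\in M\setminus\operatorname{aff}U$, then $U\cup\{u\}$ is also critical. Indeed, a point lying in both $\operatorname{conv}U$ and $\operatorname{conv}((U\setminus\{t\})\cup\{u\})$ lies in $\operatorname{conv}(U\setminus\{t\})$. We can therefore add $N-\dim U$ points before applying the first bound. □

Each class is an invertible affine image of $M$, so Lemma 1 also holds with a class in place of $M$.

**Theorem 1** *If every scenario is $s$-convex, then each linear inequality valid for $\mathcal P$ is a finite sum of $k$-scenario cuts, where*
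$$k=(\nu+1)(2s)^n-n-\nu .$$
*In particular, $\kappa(\mathcal P)\le k$.*

**Proof** Let $\ell(x)+\sum_\omega\pi_\omega w_\omega\ge0$ be valid, with $\ell$ affine. Put
$$f_\omega(x):=\inf\{\pi_\omega w:w\in\mathcal Y_\omega(x)\}.$$
By validity and (A3), each $f_\omega$ is finite on $X$, and $\ell+\sum_\omega f_\omega\ge0$ on $X$. For the convex combinations in Definition 2,

$$f_\omega(x)\le\sum_i\alpha_if_\omega(x^i).\tag{4}$$

Let $r:=\dim X$, and let $\mathcal A$ be the $(r+1)$-dimensional space of affine functions on $\operatorname{aff}X$. For each $K\subseteq\Omega$ with $|K|\le k$, we seek $\ell^K\in\mathcal A$ and $\lambda^K\in\mathbb R^\Omega_+$, supported on $K$, such that

$$\sum_K(\ell^K,\lambda^K)=(\ell,\mathbf 1),\qquad \ell^K+\sum_\omega\lambda^K_\omega f_\omega\ge0\ \text{ on }X\ \text{ for all }K.\tag{5}$$

Given these, extend the $\ell^K$ to $\mathbb R^N$ so that they still sum to $\ell$. The required cuts are then $\ell^K(x)+\sum_{\omega\in K}\lambda^K_\omega\pi_\omega w_\omega\ge0$.

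*Step 1: a polyhedral cone.* Fix a finite $V\subseteq X$ with $\operatorname{aff}V=\operatorname{aff}X$. For each class $\Gamma$, let $Y_\Gamma:=\Gamma\cap\operatorname{conv}(V\cap\Gamma)$. Let $Y\subseteq X$ be the union of these sets. For $x\in Y_\Gamma$, define

$$\hat f_\omega(x):=\min\Big\{\sum_{v\in V\cap\Gamma}\alpha_vf_\omega(v):\sum_v\alpha_vv=x,\ \sum_v\alpha_v=1,\ \alpha\ge0\Big\}.$$

By (4), $\hat f_\omega\ge f_\omega$ on $Y$, with equality on $V$. On each $Y_\Gamma$, the function $\hat f_\omega$ is the restriction of a convex piecewise linear function.

The integer coordinates take finitely many values on $Y$. Thus $Y$ is a finite union of polytopes on each of which all $\hat f_\omega$ are affine. It follows that

$$\mathcal C:=\Big\{(\ell',\lambda)\in\mathcal A\times\mathbb R^\Omega_+:\ell'+\sum_\omega\lambda_\omega\hat f_\omega\ge0\text{ on }Y\Big\}$$

is a polyhedral cone, since only the vertices of those polytopes need to be checked. It is pointed because $\operatorname{aff}Y=\operatorname{aff}X$. It contains $(\ell,\mathbf 1)$.

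*Step 2: its extreme rays are sparse.* Let $(\ell',\lambda)$ generate an extreme ray of $\mathcal C$, and let $K$ be the support of $\lambda$. Put $\Phi:=\ell'+\sum_\omega\lambda_\omega\hat f_\omega$. The active constraints have rank $r+|\Omega|$, and the active sign constraints contribute $|\Omega|-|K|$. Hence $\Phi$ has a set $U\subseteq Y$ of $r+|K|$ zeros for which the vectors

$$\xi(t):=\big(1,\,t,\,(\hat f_\omega(t))_{\omega\in K}\big),\qquad t\in U,$$

are linearly independent.

We claim that each nonempty $U\cap\Gamma$ is critical in $\Gamma$. Let $z\in\Gamma$ be a convex combination $\sum_{t\in U\cap\Gamma}\alpha_tt$. Then $z\in Y_\Gamma$, and

$$0\le\Phi(z)\le\sum_t\alpha_t\Phi(t)=0.$$

As $\lambda_\omega>0$ on $K$, the inequality $\hat f_\omega(z)\le\sum_t\alpha_t\hat f_\omega(t)$ is tight for every $\omega\in K$. Therefore $\xi(z)=\sum_t\alpha_t\xi(t)$. By linear independence, $z$ determines $\alpha$. If $z$ belonged to $\operatorname{conv}((U\cap\Gamma)\setminus\{t\})$ for every $t\in U\cap\Gamma$, every $\alpha_t$ would vanish. This is impossible, which proves the claim.

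Lemma 1 now gives
$$r+|K|=|U|\le s^n(H-N+r)\le s^nH-N+r,$$
so $|K|\le k$. Decomposing $(\ell,\mathbf 1)$ along extreme rays gives a solution of (5) with $X$ replaced by $V$.

*Step 3: passage to $X$.* Fix an affine basis $V_0\subseteq X$ of $\operatorname{aff}X$. For finite $V$ with $V_0\subseteq V\subseteq X$, let $\mathcal D_V$ be the set of solutions of (5) with $X$ replaced by $V$. It is closed, and it is nonempty by Step 2.

It is also bounded. We have $0\le\lambda^K\le\mathbf 1$. At each $v\in V_0$, the nonnegative numbers $\ell^K(v)+\sum_\omega\lambda^K_\omega f_\omega(v)$ have a fixed sum over $K$, which bounds each $\ell^K$.

Since $\mathcal D_V\cap\mathcal D_{V'}=\mathcal D_{V\cup V'}$, these compact sets have a common point. That point satisfies (5). □

**Remark 1** Suppose that $\nu=0$ and $X$ is finite. Every scenario is then $s$-convex for large $s$, and $U\subseteq X$ in Step 2. Thus $\kappa(\mathcal P)\le|X|-\dim X$ for arbitrary second stages.

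Our lower bounds on $\kappa$ use the following observation.

**Lemma 2** *Let $\mathcal P\subseteq\mathbb R^D$. Suppose that a valid inequality has nonzero coefficients in $k\ge1$ scenarios and is tight at $D$ affinely independent points of $\mathcal P$. Then $\kappa(\mathcal P)\ge k$.*

**Proof** Let $z$ be the barycenter of the $D$ points. For $|K|<k$, let $C_K$ be the closed convex set defined by all cuts on the scenarios in $K$. Suppose that $z$ is not interior to $C_K$. A supporting hyperplane of $C_K$ at $z$ contains all $D$ points, so it is the given hyperplane. But it has zero coefficients on the scenarios outside $K$, a contradiction.

There are finitely many sets $K$, so $z$ is interior to $\mathcal P^{(k-1)}$. This set therefore contains points that violate the inequality. □

**Corollary 1** *For convex continuous recourse, with $n$ integer and $\nu$ continuous first-stage variables, the largest scenario number is $(\nu+1)2^n-n-\nu$. It is attained with linear recourse.*

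**Proof** Theorem 1 gives the upper bound. For the lower bound, let $X$ be the product of $\{0,1\}^n$ and a $\nu$-simplex with barycentric coordinates $u_0,\dots,u_\nu$. Write $x'$ for the integer part of $x$. The polytope $\operatorname{conv}X$ has $H$ vertices $v=(v',j)$. For each of them, put
$$f_v(x):=\max\{0,\,u_j-\|x'-v'\|_1\}.$$
The norm is affine on $[0,1]^n$. On $X$, the function $f_v$ equals $u_j$ if $x'=v'$ and vanishes otherwise. Thus $\sum_vf_v=1$ on $X$.

Choose a set $B$ of $N+1$ affinely independent vertices. Use one scenario $\theta_v\ge f_v(x)$ for each vertex $v\notin B$, and one scenario $\theta_B\ge\sum_{v\in B}f_v(x)$. There are $H-N$ scenarios, and $\mathcal P\subseteq\mathbb R^H$.

The valid inequality $\theta_B+\sum_{v\notin B}\theta_v\ge1$ has a tight point above each vertex. These $H$ points are affinely independent, because $\theta_v$ is nonzero only above $v$ and $B$ is affinely independent. Lemma 2 applies. □

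## 4 Convex hull for deterministic polyhedral conic mixed integer sets

We regard each row of (3) as a scenario with the single variable $\rho_i$. We write $a^+:=\max\{a,0\}$.

**Theorem 2** *Let $n\ge1$. Every set (3) satisfies $\kappa(\mathcal S)\le2^n-n$. Equality holds for an instance with $X=\{0,1\}^n$, integral data and $\|g_i\|_\infty\le n+1$.*

**Proof** The upper bound follows from Corollary 1. For $n=1$, equality holds for the row $|2x-1|\le\rho$. Let $n\ge2$. We work with functions on $\{0,1\}^n$, expanded in the basis of monomials $x_I:=\prod_{i\in I}x_i$.

Let $|I|\ge2$. Choose a literal $l_j\in\{x_j,1-x_j\}$ for each $j\in I$, and choose a subset $D_I\subseteq I$. Define the affine function

$$a_I:=(1+|D_I|)\Big(1-\sum_{j\in I}l_j\Big)+\sum_{j\in D_I}l_j .$$

On $\{0,1\}^n$ we have

$$a_I^+=\prod_{i\in I}(1-l_i)+\sum_{j\in D_I}\ \prod_{i\in I\setminus\{j\}}(1-l_i).\tag{6}$$

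Indeed, if no literal equals $1$, both sides equal $1+|D_I|$. If only $l_j$ equals $1$, both sides equal $1$ for $j\in D_I$ and $0$ otherwise. If two or more literals equal $1$, both sides vanish.

Identity (6) has three consequences:

1. Only monomials $x_{I'}$ with $I'\subseteq I$ occur in $a_I^+$.
2. The coefficient of $x_I$ is $\pm1$, and we can select its sign through the literals.
3. Adding $j$ to $D_I$ changes the coefficient of $x_{I\setminus\{j\}}$ by $\pm1$. It changes no other coefficient of degree at least $|I|-1$.

Let $a_0:=\sum_ix_i-n+1$ and $\lambda_0:=1$. Start with $\Psi:=a_0^+=x_1\cdots x_n$, and process $t=n,n-1,\dots,2$. We maintain that, at the start of step $t$, $\Psi$ has degree $t$ and every coefficient $c_I$ with $|I|=t$ is nonzero.

For each such $I$, set $\lambda_I:=|c_I|$ and $D_I:=\emptyset$. Choose the literals so that $\lambda_Ia_I^+$ cancels $c_Ix_I$. Then
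$$\Psi':=\Psi+\sum_{|I|=t}\lambda_Ia_I^+$$
has degree at most $t-1$. For each $I'$ of size $t-1$ whose coefficient in $\Psi'$ is zero, pick $j\notin I'$ and add $j$ to $D_{I'\cup\{j\}}$. By the third consequence, this makes that coefficient nonzero and affects no other coefficient of degree at least $t-1$. Replace $\Psi$ by the modified $\Psi'$.

At the end, $\Psi=\sum_i\lambda_ia_i^+$ is affine. Here $i$ ranges over $0$ and the sets $I$ with $|I|\ge2$, which gives $2^n-n$ indices, and every $\lambda_i$ is positive. Take the rows $|a_i(x)|\le\rho_i$. As $|a|=2a^+-a$, the inequality

$$\sum_i\lambda_i\rho_i\ge2\Psi(x)-\sum_i\lambda_ia_i(x)$$

is valid. It is tight at the $2^n$ points $(x,(|a_i(x)|)_i)\in\mathbb R^{2^n}$, $x\in\{0,1\}^n$. By the first two consequences, the functions $1,x_1,\dots,x_n$ and $|a_I|$ span all functions on $\{0,1\}^n$. These points are therefore affinely independent, and Lemma 2 applies. □

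Cuts on about half as many rows can fail to improve the bound at all.

**Proposition 2** *For $n\ge2$, there is a set (3) with $g_i\in\{\pm1\}^n$ and an objective with positive integrality gap such that cuts on fewer than $2^{n-1}$ rows close none of the gap.*

**Proof** Let $X=\{0,1\}^n$. For each $v\in X$, use the function $a_v(x):=\|x-v\|_1-1$, which is affine on $[0,1]^n$. Minimize $\sum_v\rho_v$ subject to $|a_v(x)|\le\rho_v$.

We have $\sum_va_v\equiv2^n(n/2-1)$. This is the value of the continuous relaxation, attained at $\bar x=\frac12\mathbf 1$ and $\bar\rho_v=n/2-1$. At a binary point exactly one $a_v$ is negative, and it equals $-1$. The integer optimum is thus larger by $2$.

If $K\subseteq X$ and $|K|<2^{n-1}$, some pair $\{u,\mathbf 1-u\}$ avoids $K$. The midpoint of the lowest points of $\mathcal S$ above $u$ and $\mathbf 1-u$ agrees with $(\bar x,\bar\rho)$ in $x$ and in all $\rho_v$, $v\in K$. Hence $(\bar x,\bar\rho)$ satisfies every cut on $K$. □

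## 5 Structured two-stage stochastic *p*-order conic mixed integer programs

### 5.1 Polyhedral second stage

The next statement is essentially the convexification result of [5, Theorems 6 and 7], applied within one class. We include a proof in the form that we need.

**Proposition 3** *In a structured TSS-CMIP with $p=1$ and integral $sT_\omega$ and $sF^j_\omega$, every scenario is $s$-convex.*

**Proof** We omit the index $\omega$. Let $x=\sum_i\alpha_ix^i$ be as in Definition 2, and let $(y^{(i)},d^{(i)})\in\mathcal Y(x^i)$. Denote their weighted mean by $(\bar y,\bar d)$.

Since $T(x-x^i)$ is integral, $Wy^{(i)}\ge\lceil r-Tx\rceil+T(x-x^i)$. Thus $\bar y$ belongs to the polytope

$$\{y:Wy\ge\lceil r-Tx\rceil,\ \lfloor E\bar y\rfloor\le Ey\le\lceil E\bar y\rceil,\ \lfloor\bar y\rfloor\le y\le\lceil\bar y\rceil\}.$$

By total unimodularity, $\bar y$ is a convex combination $\sum_l\gamma_lz^l$ of integer points of this polytope.

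Consider a row $ey+fx-h$ of a norm constraint. Let $\phi$ interpolate $t\mapsto|t+fx-h|$ linearly between consecutive integers. Its epigraph is the conic MIR hull of [1]. The function $\phi$ is convex, and it is affine on $[\lfloor e\bar y\rfloor,\lceil e\bar y\rceil]$. Since $f(x^i-x)$ is integral,

$$\sum_l\gamma_l|ez^l+fx-h|=\phi(e\bar y)\le\sum_i\alpha_i\,\phi\big(ey^{(i)}+f(x^i-x)\big)=\sum_i\alpha_i|ey^{(i)}+fx^i-h|.$$

Summing over the rows of each norm shows that $(\bar y,\bar d)\in\operatorname{conv}\mathcal Y(x)$. □

**Theorem 3** *Let $n,s\ge1$. Among structured TSS-CMIPs with $p=1$, $n$ first-stage variables, and integral $sT_\omega$ and $sF^j_\omega$, the largest scenario number is $(2s)^n-n$. In particular, under (A1) it is $2^n-n$.*

**Proof** Theorem 1 and Proposition 3 give the upper bound. For $s=1$, the instance of Theorem 2 attains it, since each of its rows is a structured scenario without integer variables.

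Let $s\ge2$ and $X=\{0,\dots,2s-1\}^n$. Let $B$ consist of the origin and the $n$ adjacent vertices of this box. One scenario has a single integer variable $\theta_B$, with
$$\theta_B\ge0,\qquad\theta_B\ge1-\|x-v\|_1\quad(v\in B).$$
These constraints are linear on the box. The least feasible $\theta_B$ is the indicator of $x\in B$.

For each $v\in X\setminus B$, put $t_i:=x_i-v_i$ if $v_i<s$, and $t_i:=v_i-x_i$ otherwise. Then $t_i>-s$ on $X$. Scenario $v$ has integer variables $\theta_v$ and $y_{il}$, for $i\le n$ and $l\le3$, with

$$y_{i1},y_{i2}\le\frac{t_i+s-1}{s},\qquad y_{i3}\le\frac{-t_i+s-1}{s},\qquad\theta_v+\sum_{i,l}y_{il}\ge1,\qquad\theta_v\ge0.$$

Its recourse matrix consists of signed unit rows and one row of ones, so it is TU. The largest value of $y_{i1}+y_{i2}+y_{i3}$ is $2\lceil t_i/s\rceil+\lceil-t_i/s\rceil$. This equals $0$ for $t_i=0$, is at least $1$ for every other $t_i>-s$, and equals $2$ for $t_i=1$. The least feasible $\theta_v$ is therefore the indicator of $x=v$.

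It follows that $\theta_B+\sum_{v\notin B}\theta_v\ge1$ is valid. It involves $|X|-n$ scenarios. For each $x\in X$, making all $y$ variables maximal and all $\theta$ variables minimal gives a tight point. As in Corollary 1, these $|X|$ points have affinely independent projections to $(x,\theta)$ space, which has dimension $|X|$.

Finally, fix a variable $y_{il}$ of scenario $v$. Consider the tight point above the $x\in X$ with $t=(1,0,\dots,0)$. Decreasing $y_{il}$ by one keeps it feasible and tight. This supplies one further affinely independent point for each $y$ variable, and Lemma 2 applies. □

### 5.2 Nonpolyhedral second stage

Now take $n=1$ and scenarios of the form

$$\big\|(y_\omega,\ y_\omega-x)-h_\omega\big\|_p\le d_\omega,\qquad y_\omega\in\mathbb Z.\tag{7}$$

Here $E_\omega=(1,1)^\top$, there are no linear second-stage constraints, and (A1) holds. This structure belongs to both cases (b) and (d) of [5]. For $p=1$, single-scenario cuts give the convex hull by Theorem 3. For every finite $p>1$, the bound of Remark 1 is attained instead.

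**Theorem 4** *Let $1<p<\infty$, $L\ge1$ and $X=\{0,\dots,L\}$. Take $L$ scenarios (7), all with $h_\omega=(0,R)$. If $R$ is a sufficiently large integer, then $\kappa(\mathcal P)=L$.*

**Proof** Let $\eta(y,u):=\|(y,y-u)\|_p$ and $\psi(u):=\eta(1,u)-u$. For $u>1$, the derivative
$$\psi'(u)=\big(1+(u-1)^{-p}\big)^{-(p-1)/p}-1$$
is negative and strictly increasing. Put $\psi_t:=\psi(R+t)$. The numbers $\Lambda_t:=1/(\psi_t-\psi_{t+1})$ are then positive and strictly increasing.

Index the scenarios by $t=0,\dots,L-1$. Define $\lambda_t:=\Lambda_t-\Lambda_{t-1}>0$, with $\Lambda_{-1}:=0$. For $x\in X$,

$$\sum_{t<x}\lambda_t(\psi_t-\psi_x)=\sum_{j<x}\Lambda_j(\psi_j-\psi_{j+1})=x.\tag{8}$$

Consider the affine functions $\omega_t:=d_t-R-x-\psi_ty_t$. For given $x$ and $y_t=y$, the least feasible value of $\omega_t$ is
$$G(y):=\eta(y,R+x)-R-x-\psi_ty.$$
This function is convex, with $G(0)=0$ and $G(1)=\psi_x-\psi_t$.

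For fixed $y$, we have $\eta(y,u)=u-y+(|y|^p+o(1))/(pu^{p-1})$ as $u\to\infty$. Consequently,
$$pR^{p-1}G(y)\to|y|^p-y\qquad(R\to\infty).$$
For large $R$, we thus have $G(-1)>G(0)$ and $G(2)>G(1)$ for all $x$ and $t$. The minimum of $G$ over $\mathbb Z$ is then $\min\{0,\psi_x-\psi_t\}$. By (8), the inequality

$$x+\sum_{t=0}^{L-1}\lambda_t\omega_t\ge0\tag{9}$$

is valid. It involves every scenario.

For $x\in X$, let $P_x$ be the point with $y_t=1$ for $t<x$, with $y_t=0$ otherwise, and with minimal $d$. For $x<L$, define $P'_x$ in the same way but with $y_x=1$. All these points are tight for (9). List them as
$$P_0,\ P'_0,\ P_1,\ P'_1,\ \dots,\ P_L.$$
The function $y_t$ is first nonzero at $P'_t$, and $\omega_t$ is first nonzero at $P_{t+1}$. So no point lies in the affine hull of its predecessors. We have $2L+1$ affinely independent tight points in $\mathbb R^{2L+1}$, and Lemma 2 applies. □

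## 6 Gap left by cuts with few scenarios

Call a TSS-CMIP *normalized* if $X$ is finite and, for each $\omega$, there is an affine function $\ell_\omega$ with $0\le Q_\omega-\ell_\omega\le1$ on $X$.

**Theorem 5** *There is an absolute constant $C$ for which the following hold.*

*(a) Every normalized TSS-CMIP with $1$-convex scenarios satisfies $z^*-z^{(k)}\le C\sqrt{n/k}$ for all $n,k\ge1$. This includes the normalized structured problems with $p=1$ and (A1).*

*(b) For all sufficiently large $n$ and all $1\le k\le2^{n/4}$, some normalized structured problem with $p=1$ and (A1) satisfies*
$$z^*-z^{(k)}\ge\tfrac1{12}\min\{1,\sqrt{n/k}\}.$$

**Proof** See Appendix A. □

**Theorem 6** *Let $1<p<\infty$, $k\ge1$ and $0<\delta<1/2$. There is a normalized TSS-CMIP with $n=1$ and scenarios of the form (7), whose continuous relaxation has value $z^{\rm cr}$, such that*
$$z^*-z^{\rm cr}\ge\tfrac1{14}\qquad\text{and}\qquad z^{(k)}-z^{\rm cr}\le\delta^2.$$

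**Proof** See Appendix B. □

## 7 Conclusion

Suppose that recourse is relatively complete and that convex scenario-based cuts convexify every second stage. Then cuts linking $2^n-n$ scenarios complete the partial convex hull of [5] to the closed convex hull. This number cannot be lowered, even when each scenario is a single absolute value.

The hypotheses (A1) and $p=1$ both matter for structured problems. A denominator $s$ in the technology matrices raises the worst case to $(2s)^n-n$. For $1<p<\infty$, no bound in terms of $n$ gives the hull or closes a fixed fraction of the gap.

These results concern the strength of cuts, and we make no claim about the cost of separating them. The order of the gap in Theorem 5 for $k$ close to $2^n-n$ remains open.

## Appendix A: Proof of Theorem 5

### A.1 Upper bound

Write the objective as $c_0(x)+\sum_\omega\bar p_\omega C_\omega(x,w_\omega)$. Here $c_0$ is affine, and $C_\omega$ is the second-stage cost minus $\ell_\omega(x)$. Put $q_\omega:=Q_\omega-\ell_\omega$.

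By (4), $q_\omega$ agrees on $X$ with its convex envelope, which is polyhedral. So for each $t\in X$ there is an affine function $a_{\omega t}$ with $a_{\omega t}\le q_\omega$ on $X$ and equality at $t$. The convex sets

$$\Big\{x\in\operatorname{conv}X:c_0(x)+\sum_\omega\bar p_\omega a_{\omega t}(x)<z^*\Big\},\qquad t\in X,$$

have no common integer point, because the set indexed by $t$ omits $t$. By Proposition 1, the same holds for a subfamily indexed by some $U\subseteq X$ with $|U|\le2^n$.

For $x\in X$, choose $t(x)\in U$ whose set omits $x$, and let $b_x(\omega):=a_{\omega,t(x)}(x)^+$. Then

$$0\le b_x(\omega)\le q_\omega(x)\le1,\qquad c_0(x)+\sum_\omega\bar p_\omega b_x(\omega)\ge z^*.$$

Draw $\omega_1,\dots,\omega_k$ independently from $\bar p$, and put
$$\Delta:=\max_{x\in X}\Big(\sum_\omega\bar p_\omega b_x(\omega)-\frac1k\sum_ib_x(\omega_i)\Big).$$
For every outcome,
$$c_0(x)+\frac1k\sum_iC_{\omega_i}(x,w_{\omega_i})\ge z^*-\Delta$$
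is a $k$-scenario cut. Averaging these cuts gives $z^{(k)}\ge z^*-\mathbb E\Delta$.

For $t\in U$, let $\Delta_t$ be the largest absolute difference between the true and empirical probabilities of a set $\{\omega:a_{\omega t}(x)>\tau\}$, over all $x$ and $\tau$. Integrating over $\tau\in[0,1]$ shows that $\Delta\le\max_{t\in U}\Delta_t$.

For fixed $t$, these sets are defined by halfspaces in the $n+1$ coefficients of $a_{\omega t}$. Their VC dimension is therefore at most $n+2$. The uniform law of large numbers for VC classes [22, Theorem 8.3.23] gives $\mathbb E\Delta_t\le C_0\sqrt{(n+2)/k}$, with $C_0$ absolute.

Changing one sample changes $\Delta_t$ by at most $1/k$. The bounded differences inequality [8] thus gives $\mathbb E e^{\mu(\Delta_t-\mathbb E\Delta_t)}\le e^{\mu^2/(8k)}$ for all $\mu$. By the maximal inequality for sub-Gaussian variables,

$$\mathbb E\Delta\le C_0\sqrt{\frac{n+2}{k}}+\sqrt{\frac{\ln|U|}{2k}}\le C\sqrt{\frac nk}.\qquad\square$$

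### A.2 Lower bound

Let $\varepsilon:=\frac13\min\{1,\sqrt{n/k}\}$ and $X=\{0,1\}^n$. Take $m=2^n$ equally likely scenarios. Independently for each antipodal pair $\{v,\mathbf 1-v\}$, draw $\sigma(v)=\sigma(\mathbf 1-v)$ uniformly from $\{\pm1\}^m$. We show that the following hold with probability tending to one as $n\to\infty$, uniformly in $k\le 2^{n/4}$:

- (i) $\frac1m\sum_\omega\sigma_\omega(v)\ge-\varepsilon/2$ for all $v\in X$;
- (ii) for every $K\subseteq\Omega$ of size $k$, the point $-\varepsilon\mathbf 1\in\mathbb R^K$ lies in the convex hull of the restrictions $\sigma_K(v)$, $v\in X$.

Statement (ii) is of a type known for random $\pm1$ polytopes [16]. We prove the version needed here.

By Hoeffding's inequality, (i) fails with probability at most $2^ne^{-m\varepsilon^2/8}$, which tends to zero.

If (ii) fails for $K$, some halfspace
$$\mathcal H=\{\zeta:Z(\zeta)\ge0\},\qquad Z(\zeta):=\sum_iu_i(\zeta_i+\varepsilon),\quad u\neq0,$$
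contains no $\sigma_K(v)$. Let $\mu$ be the uniform measure on $\{\pm1\}^K$, and let $\mu'$ be the product measure with mean $-\varepsilon\mathbf 1$.

Under $\mu'$, the variables $\zeta_i+\varepsilon$ are centered, are bounded by $4/3$ in absolute value, and have variance at least $8/9$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality then gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/3$. Since $\mathbb EZ^+=\mathbb E|Z|/2$, the Cauchy–Schwarz inequality gives $\mu'(\mathcal H)\ge1/12$. Applying it again,

$$\mu'(\mathcal H)^2\le\mu(\mathcal H)\,\mathbb E_\mu\big[(d\mu'/d\mu)^2\big]=\mu(\mathcal H)(1+\varepsilon^2)^k\le\mu(\mathcal H)\,2^{n/6}.$$

Thus every halfspace of this form has $\mu(\mathcal H)\ge2^{-n/6}/144$. By Sauer's lemma, halfspaces cut out at most $2^{(k+1)^2}$ subsets of $\{\pm1\}^K$. There are $2^{n-1}$ independent draws, so (ii) fails with probability at most
$$m^k\,2^{(k+1)^2}\exp\big(-2^{5n/6}/288\big).$$
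This tends to zero for $k\le2^{n/4}$.

Fix an outcome satisfying (i) and (ii), and let $c=0$. Scenario $\omega$ minimizes one integer variable $y_\omega$, subject to
$$y_\omega\ge0,\qquad y_\omega\ge1-\|x-v\|_1\quad\text{for all }v\text{ with }\sigma_\omega(v)=1.$$
The recourse matrix is a column of ones, (A1) holds, and $Q_\omega=(1+\sigma_\omega)/2$ on $X$. By (i), $z^*\ge\frac12-\frac\varepsilon4$.

Consider the point $\bar x=\frac12\mathbf 1$, $\bar y_\omega=(1-\varepsilon)/2$. For each $K$ of size $k$, take the convex combination from (ii) and spread its weights equally within antipodal pairs. This gives a point of $\operatorname{conv}\mathcal P$ that agrees with $(\bar x,\bar y)$ on $x$ and on the scenarios in $K$. Hence $(\bar x,\bar y)\in\mathcal P^{(k)}$ and $z^{(k)}\le\frac12-\frac\varepsilon2$. The gap is at least $\varepsilon/4$. □

## Appendix B: Proof of Theorem 6

Take $m\ge k$ equally likely scenarios. Let $L:=m^{k+1}$, $X:=\{0,\dots,2L-1\}$ and $\bar x:=L-\frac12$. Draw all $\alpha_\omega,\beta_\omega$ independently and uniformly from $(0,1)$, and write
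$$e_\omega:=y_\omega-\alpha_\omega x-\beta_\omega .$$
For large $m$, the following hold together with positive probability:

- (i) $\frac1m\sum_\omega\operatorname{dist}(\alpha_\omega x+\beta_\omega,\mathbb Z)^2\ge\frac1{13}$ for all $x\in X$;
- (ii) for each $K$ of size $k$ and each open orthant of $\mathbb R^{1+k}$, there are $x\in X$ and integers $y_\omega$, $\omega\in K$, such that all $|e_\omega|<\delta$ and $(x-\bar x,(e_\omega)_{\omega\in K})$ lies in that orthant.

In (i), for fixed $x$ the summands are independent and bounded, with mean $1/12$. By Hoeffding's inequality, (i) fails with probability at most $2Le^{-\gamma m}$ for an absolute $\gamma>0$.

For (ii), fix $K$ and the orthant. Each of the $L$ values of $x$ on the required side of $\bar x$ succeeds with probability $\delta^k$. These events are pairwise independent, since $(\alpha x+\beta,\alpha x'+\beta)$ is uniform modulo one for distinct integers $x,x'$. By Chebyshev's inequality, all of them fail with probability at most $1/(L\delta^k)$. Thus (ii) fails with probability at most $2^{k+1}/(m\delta^k)$.

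Fix an outcome satisfying (i) and (ii). The function $\vartheta(t):=\|(t,t-1)\|_p$ is convex, and on $(0,1)$,
$$\vartheta''(t)=(p-1)\big(t(1-t)\big)^{p-2}\vartheta(t)^{1-2p}>0.$$
For $R>0$, take $h_\omega:=(\beta_\omega-\alpha_\omega R,\ \beta_\omega+(1-\alpha_\omega)R)$. With $u:=R+x$, constraint (7) becomes
$$d_\omega\ge u\,\vartheta(\alpha_\omega+e_\omega/u).$$
Define the affine functions
$$C_\omega:=\frac{2R}{\vartheta''(\alpha_\omega)}\Big(d_\omega-u\,\vartheta(\alpha_\omega)-\vartheta'(\alpha_\omega)e_\omega\Big),$$
and minimize $\frac1m\sum_\omega C_\omega$. Up to an additive constant, this objective has the form used in (1), with $\hat g_\omega>0$.

By convexity of $\vartheta$, we have $C_\omega\ge0$ on the continuous relaxation. Equality holds when $e_\omega=0$ and $d_\omega$ is minimal. Hence $z^{\rm cr}=0$.

For fixed $(x,y_\omega)$ and minimal $d_\omega$, Taylor's theorem gives $C_\omega\to e_\omega^2$ as $R\to\infty$. These functions are convex in $y_\omega$ and their limit is coercive. Their minima over $\mathbb Z$ therefore converge to $\operatorname{dist}(\alpha_\omega x+\beta_\omega,\mathbb Z)^2\le\frac14$. As $X$ and $\Omega$ are finite, for large $R$ the instance is normalized, and (i) gives $z^*\ge1/14$.

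For large $R$, we also have $C_\omega<\delta^2$ at the finitely many points chosen in (ii), with $d_\omega$ minimal. Increase $d_\omega$ at these points until $C_\omega=\delta^2$.

A set that meets every open orthant contains the origin in its convex hull. Moreover, $(x,e_\omega,C_\omega)$ are affine coordinates for $(x,y_\omega,d_\omega)$. Consider the point with $x=\bar x$, and with $e_\omega=0$ and $C_\omega=\delta^2$ for all $\omega$. For each $K$ of size $k$, it agrees with some point of $\operatorname{conv}\mathcal P$ on $x$ and on the scenarios in $K$. It therefore belongs to $\mathcal P^{(k)}$, and $z^{(k)}\le\delta^2$. □
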